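# ON THE KULLBACK–LEIBLER CONSISTENCY OF THE VARIABLE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be the Breiman–Meisel–Purcell estimate of a density $f$ on $R^d$, based on $k$th nearest neighbor distances with $k\to\infty$ and $k/n\to0$. The kernel $K$ is bounded, radially nonincreasing, and has a moment of some positive order. We find all pairs $(K,k_n)$ for which $\int f\log(f/f_n)\to0$ in probability for every compactly supported $f$ of finite entropy. All sequences $k_n$ as above qualify if and only if $\log(1/K(x))=O(\log\|x\|\,\log^*\|x\|)$, where $\log^*$ is the iterated logarithm. For the normal kernel, $k_n$ qualifies if and only if it is at least of order $n^{2/(d+2)}(\log n)^{-d/(d+2)}$. For densities with unbounded support, we give exact conditions when $K$ has polynomial tails, and on moment classes when $K$ is normal.

*AMS subject classifications.* Primary 62G07; secondary 62G20.

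*Key words and phrases.* Variable kernel estimate, nearest neighbor, Kullback–Leibler loss, consistency, entropy.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent random vectors with density $f$ on $R^d$, and let $R_i$ be the distance from $X_i$ to its $k$th nearest neighbor among the other observations. The *variable kernel estimate* of Breiman, Meisel and Purcell (1977) is

$$f_n(x)=\frac1n\sum_{i=1}^n(\alpha R_i)^{-d}K\Big(\frac{x-X_i}{\alpha R_i}\Big),\tag{1}$$

where $K$ is a density, $\alpha>0$ is fixed, and $k=k_n<n$. Devroye (1985, Theorem 3) proved that $E\int|f_n-f|\to0$ for every $f$, provided that $K$ decreases along rays and

$$k\to\infty,\qquad k/n\to0.\tag{2}$$

We ask when these conditions also make $f_n$ a good likelihood for a new observation, that is, when the Kullback–Leibler loss

$$I_n=\int f\log(f/f_n)$$

tends to 0. Local smoothing can help or harm here. It widens the kernels where the data are sparse. But it also narrows them in clusters, and a new observation near a cluster may then receive almost no density.

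No estimate is consistent in this sense for all $f$ (this follows from Györfi, Páli and van der Meulen, 1994). Modified histograms are consistent when $f$ has finite divergence from a known density (Barron, Györfi and van der Meulen, 1992). For the ordinary kernel estimate, Hall (1987) showed, under regularity conditions, how the loss depends on the tails of $K$ and $f$. Schuster and Gregory (1981) found that likelihood cross-validation of that estimate fails for long-tailed densities, and proposed variable kernels as a remedy on numerical evidence. Later work on variable kernels treats uniform or squared error (Devroye and Penrod, 1986; Hall, 1992; Terrell and Scott, 1992). We know of no consistency theorem for $I_n$.

We assume throughout that

$$K(x)=K(0)e^{-V(\|x\|)},\qquad \int\|x\|^{\varepsilon}K(x)\,dx<\infty\ \text{ for some }\varepsilon>0,\tag{3}$$

where $V:[0,\infty)\to[0,\infty]$ is nondecreasing. Let $\mathscr F$ be the class of compactly supported densities with $\int f\log_+f<\infty$. For any other compactly supported density, $I_n=\infty$, because $f_n$ is bounded.

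Write $\exp_j$ and $\log_j$ for the $j$-fold iterates of $\exp$ and $\log$, and put

$$\ell_k(t)=\min\{j\ge1:t\le\exp_j(k)\},\qquad \Phi_k(t)=\ell_k(t)\log t,\qquad \rho_n=\Big(\frac n{k+\log n}\Big)^{1/d}.$$

Thus $\ell_k(t)$ counts the logarithms needed to bring $t$ down to $k$, and $\ell_1=\log^*$.

**THEOREM 1.** *Assume (2) and (3). The following are equivalent.*

(i) *$I_n\to0$ in probability, for all $f\in\mathscr F$.*

(ii) *$\lim_{M\to\infty}\limsup_{n\to\infty}P(I_n>M)=0$, for all $f\in\mathscr F$.*

(iii) *For every $A\ge1$,*

$$\limsup_{n\to\infty}\ \sup_{3\le t\le A\rho_n}\ \frac{V(t)}{k\,\Phi_k(t)}<\infty.\tag{4}$$

REMARK. Informally, a new observation that is $t$ bandwidths away from every $X_i$ costs about $V(t)$. To give this event probability $m/k$, one must put mass $m$ into tight clusters, at an entropy cost of $m\log t$. When $k$ is small, some clusters receive at most $k$ points by chance, and their wide kernels cover the gaps. Preventing this takes clusters of clusters, nested to a depth of order $\ell_k(t)$. Lemmas 5 and 6 make this precise. The densities that we construct when (4) fails are unbounded.

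EXAMPLE 1 (Kernels for which (2) is enough). *Under (3), statement (i) holds for every sequence satisfying (2) if and only if*

$$V(t)=O(\log t\,\log^*t),\qquad t\to\infty.$$

Sufficiency follows from $\log^*t\le\ell_k(t)+\log^*k\le2k\ell_k(t)$. Conversely, suppose that $V(t_j)\ge j^2\log t_j\log^*t_j$ with $t_j\ge3$. Set $k_n=j$ for $n_j\le n<n_{j+1}$, where $n_j$ increases so fast that (2) holds and $t_j\le\rho_{n_j}$. Since $\ell_k\le\log^*$, (4) fails.

EXAMPLE 2 (The normal kernel). *Let $V(t)=at^\beta$ with $a,\beta>0$, and assume (2). Then (i) holds if and only if*

$$\liminf_{n\to\infty}\ k\,n^{-\beta/(d+\beta)}(\log n)^{d/(d+\beta)}>0.\tag{5}$$

Indeed, each of (4) and (5) forces $k\ge n^c$ for some $c>0$ and all large $n$. Then $\ell_k(t)=1$ in (4), which reduces to $(n/k)^{\beta/d}=O(k\log(n/k))$, an equivalent form of (5). For the normal kernel, $k\sim\sqrt n$ therefore fails on the line and succeeds in every dimension $d\ge2$.

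Convergence in probability cannot be replaced here by convergence in the mean. Take $f\in\mathscr F$ proportional to $\|x\|^{-d}\log^{-3}(1/\|x\|)$ on $\|x\|<1/2$. The whole sample lies within $\delta$ of the origin with probability $(c/\log^2\delta)^n$. For small $\delta$ we then have $I_n\ge c\delta^{-\beta}-C$, by (13) below. Hence $EI_n=\infty$ for every $n$.

EXAMPLE 3 (Comparison with a fixed bandwidth). Assume (3) and $V(t)=O(t^d)$, which covers the normal kernel for $d\ge2$. The ordinary kernel estimate then has $EI_n\to0$ on $\mathscr F$ whenever $h\to0$ and $nh^d\to\infty$ (see the Remark in Section 2). For the normal kernel in these dimensions, restriction (5) is thus caused by local smoothing.

The next two theorems allow unbounded support. The first applies to the Cauchy and Student kernels. Its moment condition also governs the Kozachenko–Leonenko entropy estimate (Devroye and Györfi, 2022).

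**THEOREM 2.** *Assume (2), (3) and $V(t)=O(\log t)$, and let $f$ be any density. If*

$$\int f\log_+f<\infty\quad\text{and}\quad\int f(x)\log(1+\|x\|)\,dx<\infty,\tag{6}$$

*then $EI_n\to0$. Otherwise $I_n=\infty$ almost surely, for every $n$.*

**THEOREM 3.** *Assume (2), let $K$ be the standard normal density, and let $2\le p<\infty$. Then $I_n\to0$ in probability for all $f$ with $\int f\log_+f<\infty$ and $\int\|x\|^pf<\infty$ if and only if*

$$(n/k)^{2/d}=O\big(k\log^{1-2/p}(n/k)\big)\quad\text{and}\quad(n/k)^{2/d}=O\big(n^{1-2/p}\big).\tag{7}$$

*In particular, no sequence satisfying (2) works for $p=2$.*

**2. Proof of Theorem 1.** For $t\ge3$ and $k\ge2$ we have $\ell_k(t)\le\log t$ and $\ell_k(t^2)\le\ell_k(t)+1$, so that $\Phi_k(t^2)\le4\Phi_k(t)$. Hence (4) is unchanged when $V(t)$ is replaced by $V(t/\alpha)$, and we may take $\alpha=1$. We always assume that $n$ is large.

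Let $\mu$ be the law with density $f$, let $B(x,r)$ denote a closed ball, and put $h=(k/n)^{1/d}$. Let $X=X_0$ be a further independent observation, and put

$$Y=\log_+(1/f_n(X)).$$

Let $S$ be the distance from $X$ to its $(k+1)$st nearest neighbor in the sample. For $0\le i\le n$, let $R_i'$ be the $k$th nearest neighbor distance of $X_i$ within $X_0,\dots,X_n$. Then

$$R_i'\le R_i\le\|X-X_i\|+S,\qquad1\le i\le n.\tag{8}$$

As in Stone (1977), we use exchangeability: the probability that $X$ has a symmetrically defined property is the expected fraction of the $n+1$ points that have it.

The *grid of side $r$* consists of the cubes $r(z+[0,1)^d)$, $z\in Z^d$. For such a cube $Q$, let $Q^*$ be the union of $Q$ and its $3^d-1$ neighbors. The letters $c,C$ denote positive constants, and $\eta$ denotes a bounded, nonincreasing, integrable function on $[0,\infty)$. None depends on $n$, and all may change from line to line. Nonnegative random variables whose tail probabilities are bounded by one $\eta$ are uniformly integrable.

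LEMMA 1. *Let $\int f\log_+f<\infty$, and let $\Omega_n$ be events determined by the sample. If the variables $Y1_{\Omega_n}$ are uniformly integrable, then $E(I_n;\Omega_n)\to0$.*

PROOF OF LEMMA 1. For $0<\delta<1$, Devroye's theorem gives

$$P\big(f_n(X)<(1-\delta)f(X)\big)\le\delta^{-1}E\int|f_n-f|\to0.$$

Thus $\log_+(f(X)/f_n(X))\to0$ in probability. This variable is at most $\log_+f(X)+Y$, so its expectation on $\Omega_n$ tends to 0. That expectation bounds $E(I_n;\Omega_n)$.

LEMMA 2. *Let $\int f\log_+f<\infty$. There is an $\eta$, depending only on $f$, such that for all $s\ge0$ and every grid, of side $r$ say,*

$$\sum_{Q:\ \mu(Q^*)>e^sr^d}\mu(Q^*)\le\eta(s),\qquad P(R_0'<e^{-s}h)\le\eta(s).$$

PROOF OF LEMMA 2. For each cube in the sum, at least half of $\mu(Q^*)$ is carried by $\{f>3^{-d}e^s/2\}$. The sum is therefore at most $2\cdot3^d\mu\{f>3^{-d}e^s/2\}$, which is integrable in $s$.

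For the second bound, take $r=e^{-s}h$. If $X\in Q$ and $R_0'<r$, then $Q^*$ contains $k$ sample points. When $\mu(Q^*)\le e^{s/2}r^d$, this has probability at most $e^{-s/2}$, by Markov's inequality. The remaining cubes have total mass at most $\eta(s/2)$.

LEMMA 3. *Assume (6). Then $P(S>e^sh)\le\eta(s)$ for $s\ge0$. If $V(1)<\infty$, then $P(Y>s)\le\eta(s)$ for $0\le s\le\log k$. If $V(t)=O(\log t)$, the last bound holds for all $s\ge0$.*

PROOF OF LEMMA 3. Fix $\sigma\ge0$. Call $X_i$ *good* if $X_i\in[-e^\sigma,e^\sigma]^d$ and $R_i'\ge e^{-\sigma}h$. By (6) and Lemma 2, a point fails to be good with probability at most $\eta(\sigma)$.

Cut $[-e^\sigma,e^\sigma]^d$ into $N^d$ equal cubes, where $N=\lceil e^{-\sigma}/h\rceil$. Their side is at most $2e^{2\sigma}h$. Consider the event that $X$ is good and its cube holds at most $k+1$ good points. If $N\ge2$, its probability is at most $(k+1)N^d/(n+1)\le Ce^{-d\sigma}$. If $N=1$, it implies that at least half of the points are not good, so its probability is at most $2\eta(\sigma)$.

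Thus, outside an event of probability $\eta(\sigma)$, there are $k+1$ good sample points within $Ce^{2\sigma}h$ of $X$. In that case $S\le Ce^{2\sigma}h$ and, by (8),

$$f_n(X)\ge c\,e^{-2d\sigma}\exp(-V(Ce^{3\sigma})).$$

This proves the first and third assertions.

Now let $m=ke^{-3d\sigma}\ge1$. Cut the same cube into at most $Ce^{2d\sigma}n/k$ cubes of diameter at most $e^{-\sigma}h$. At most $Ce^{-d\sigma}n$ good points lie in cubes with fewer than $m+1$ good points. Outside an event of probability $\eta(\sigma)$, there are therefore at least $m$ sample points with

$$\|X-X_i\|\le R_i\le Ce^{2\sigma}h.$$

These give $f_n(X)\ge ce^{-5d\sigma}$. Letting $\sigma$ range over $[0,(\log k)/(3d)]$ proves the second assertion.

LEMMA 4. *Let $L$ be a union of cubes from the grid of side $r$, each satisfying $n\mu(Q^*)\le M$. Then, with $C$ depending only on $d$,*

$$\mu(L)\,P(\text{no sample point }X_i\in L\text{ has }R_i\ge r)\le Ce^{2M}/n.$$

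PROOF OF LEMMA 4. We may assume that $M\le n/2$ and $\mu(L)>0$. Choose a subfamily of mass at least $3^{-d}\mu(L)$ whose sets $Q^*$ are disjoint. Let $Z$ count its cubes for which $Q^*$ contains exactly one sample point and that point lies in $Q$. Such a point has $R_i\ge r$.

A cube is counted with probability

$$\pi_Q=n\mu(Q)(1-\mu(Q^*))^{n-1}\ge n\mu(Q)e^{-2M}.$$

Two distinct cubes are both counted with probability

$$n(n-1)\mu(Q_1)\mu(Q_2)\big(1-\mu(Q_1^*)-\mu(Q_2^*)\big)^{n-2}\le\frac{\pi_{Q_1}\pi_{Q_2}}{(1-M/n)^2}\le\pi_{Q_1}\pi_{Q_2}\Big(1+\frac{6M}n\Big).$$

Chebyshev's inequality gives $P(Z=0)\le1/EZ+6M/n$, and the lemma follows.

The main estimate concerns

$$T=\min_{1\le i\le n}\frac{\|X-X_i\|}{\min(R_i,h)}.$$

LEMMA 5. *Let $f\in\mathscr F$ and $A\ge1$. There is an $\eta$ such that, for $3\le t\le A\rho_n$, $s=\log t$ and $\ell=\ell_k(t)$,*

$$k\,P(T>t)\le\eta(s\ell)+\eta(s)/\ell.$$

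PROOF OF LEMMA 5. Call $X_j$, $0\le j\le n$, *$t$-uncovered* if $\|X_j-X_i\|>t\min(R_i',h)$ for all $i\ne j$. By (8), $T>t$ implies that $X$ is $t$-uncovered.

Consider the $t$-uncovered points with $R_j'\le h$. Their balls $B(X_j,R_j')$ are disjoint, since two centers are more than twice the larger radius apart. Each of the $k$ neighbors $X_i$ in such a ball satisfies $t\min(R_i',h)<h$, and so $R_i'<h/t$. Exchangeability and Lemma 2 give

$$P(X\text{ is }t\text{-uncovered},\ R_0'\le h)\le\eta(\log t)/k.\tag{9}$$

This step uses neither the compact support nor the upper bound on $t$.

The $t$-uncovered points with $R_j'>h$ are more than $th$ apart. As $th\le A$, there are at most $C(th)^{-d}=Ct^{-d}n/k$ of them. Hence $kP(T>t)\le\eta(s)$, which proves the lemma for $\ell\le3$.

Let $\ell\ge4$, so that $t>\exp_3(k)$ is large. Put

$$b=\lfloor(t/\sqrt d)^{1/2}\rfloor,\qquad J=\lfloor\ell/4\rfloor,\qquad r_j=hb^{1-2j},\qquad M_j=\log_{2j}t.$$

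The grids $\mathscr G_j$ of side $r_j$, $0\le j\le J$, are nested, and $\log b\ge s/4$. Since $\log_{\ell-1}t>k$ and $e^x\ge2x$,

$$M_{j-1}\ge2M_j\quad(2\le j\le J),\qquad M_J\ge2^{\ell/2-1}k\ge k\ell/2.\tag{10}$$

For $j\ge1$, call $Q\in\mathscr G_j$ *light* if $n\mu(Q^*)\le M_j$, and *heavy* otherwise.

Fix a cube of $\mathscr G_{j-1}$, and let $L$ be the union of its light subcubes in $\mathscr G_j$. If $X\in L$ and some sample point $X_i\in L$ has $R_i\ge r_j$, then $T\le\sqrt d\,b^2\le t$. By Lemma 4 and the independence of $X$,

$$P(X\in L,\ T>t)\le Ce^{2M_j}/n.\tag{11}$$

We split the event $\{T>t\}$ according to the first $j\in\{1,\dots,J\}$ at which the cube of $X$ is light.

*The first index is 1.* At most $C(hb)^{-d}$ cubes of $\mathscr G_0$ meet the support, and $e^{2M_1}=s^2$. By (11), this case has probability at most $Cs^2b^{-d}/k$. Since $\ell\le s$, this is at most $\eta(s)/(k\ell)$.

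*The first index is $j\ge2$.* The cube $Q\in\mathscr G_{j-1}$ containing $X$ is heavy, so that $\mu(Q^*)>h^d\ge b^dr_{j-1}^d$. By Lemma 2, $\mathscr G_{j-1}$ has at most $n\eta(s)/M_{j-1}$ heavy cubes. By (11) and (10), these cases together have probability at most

$$C\eta(s)\sum_{j=2}^J\frac{e^{2M_j}}{\exp_2(M_j)}\le C\eta(s)\sum_{j=2}^J\frac1{M_j}\le\frac{C\eta(s)}{k\ell}.$$

*There is no such index.* Then $X$ lies in a heavy cube $Q\in\mathscr G_J$. At most one $t$-uncovered point of $Q$ has $R_i'>r_J$, since two would be more than $tr_J$ apart. The others have disjoint balls $B(X_i,R_i')\subset Q^*$, each holding $k+1$ points. The expected number of $t$-uncovered points in $Q$ is thus at most

$$1+\frac{(n+1)\mu(Q^*)}{k+1}\le\frac{2(n+1)\mu(Q^*)}k.$$

A heavy cube of $\mathscr G_J$ has $\mu(Q^*)>h^d\ge e^{cs\ell}r_J^d$. Summing over these cubes with Lemma 2, we find that this case has probability at most $\eta(s\ell)/k$. The lemma is proved.

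*Proof that (iii) implies (i).* By (4), $V$ is finite everywhere. The loss is unchanged by a rescaling of the data, so we may assume that the support has diameter at most 1. Let $r=1/(A\rho_n)$ and $\Omega_n=\{\max_iR_i\ge r\}$. We claim that

$$\lim_{A\to\infty}\limsup_{n\to\infty}P(\Omega_n^c)=0.\tag{12}$$

If $k\ge\log n$, then $r\le2h/A$, and Lemma 2 bounds $P(R_1<r)$ as required. If $k<\log n$, take the grid of side $r$ and $M=(\log n)/4$. The cubes with $n\mu(Q^*)>M$ have $\mu(Q^*)>A^dr^d/8$, so their total mass is at most $1/2$ for large $A$. Lemma 4, applied to the other cubes, gives $P(\Omega_n^c)\le Cn^{-1/2}$. This proves (12).

Fix $A$ and put $\bar T=\max(3,\min(T,A\rho_n))$. If $T\le A\rho_n$, keep only the term of (1) that attains $T$. By (8),

$$Y\le\log k+d\log(\bar T+S/h)+V(\bar T)+C.$$

If $T>A\rho_n$ and $\Omega_n$ occurs, keep the term with the largest $R_i$, which lies in $[r,1]$. This gives $Y\le\log n+V(\bar T)+C$, and here $\log n\le2\log k+2d\log\bar T$. Treating $Y\le\log k$ and $Y>\log k$ separately, we obtain, on $\Omega_n$,

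$$Y\le C\big\{\min(Y,\log k)+\log_+(S/h)+\log\bar T+V(\bar T)\big\}.$$

The first two terms are uniformly integrable by Lemma 3. For the last two, put $s_i=2^i$ and $u_i=\Phi_k(e^{s_i})$, so that $u_i\ge s_i$ and $u_{i+1}\ge2u_i$. By (4), $\log\bar T+V(\bar T)\le Ck\Phi_k(\bar T)$. Lemma 5 and $\Phi_k(t^2)\le4\Phi_k(t)$ give, for $m\ge1$,

$$E\big(\log\bar T+V(\bar T);\ \bar T>e^{s_m}\big)\le C\sum_{i\ge m}\big(u_i\eta(u_i)+s_i\eta(s_i)\big)\le C\int_{s_m/2}^\infty\eta.$$

The last step uses $u\eta(u)\le2\int_{u/2}^u\eta$. The bound tends to 0 as $m\to\infty$, uniformly in $n$. On $\{\bar T\le e^{s_m}\}$ the same variable is bounded independently of $n$. So $Y1_{\Omega_n}$ is uniformly integrable, and (i) follows from Lemma 1 and (12).

REMARK. For Example 3, put $k=nh^d$. The last paragraph of the proof of Lemma 3 applies with all bandwidths equal to $h$ and no condition on $R_i'$. So $\min(Y,\log k)$ is uniformly integrable. If $S_1$ is the distance from $X$ to the sample, then $Y\le\min(Y,\log k)+C+C(S_1/h)^d$. The open balls around the $n+1$ points with radii half their nearest neighbor distances are disjoint, whence $E(S_1/h)^d\le C/k\to0$. Lemma 1 applies, since this estimate is also $L_1$ consistent (Devroye, 1985, Example 2).

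Clearly (i) implies (ii). For the remaining implication, let $W_t$ be the complement of $\bigcup_iB(X_i,tR_i)$. By (3) and monotonicity, $K(x)\le C(1+\|x\|)^{-d-\varepsilon}$, so $\int K^{1-\gamma}<\infty$ for some $\gamma\in(0,1)$. Hence

$$\int_{W_t}f_n\le\int_{\|x\|>t}K\le Ce^{-\gamma V(t)}.$$

The log-sum inequality on $W_t$ and its complement gives, when $\mu(W_t)>0$,

$$I_n\ge\gamma\,\mu(W_t)V(t)-C.\tag{13}$$

We now construct densities for which $\mu(W_t)$ is large. Below, $|G|$ denotes Lebesgue measure.

LEMMA 6. *There are constants $k_0,C_0$, depending only on $d$, with the following property. Let $k\ge k_0$, $t\ge3$ and $\delta,m\in(0,1]$, and suppose that*

$$mn\ge\max\big(9k,\,2\log^4(2t)\big),\qquad F\ge\delta^{-d}\exp(C_0\Phi_k(t)).$$

*Then every cube of side $\delta$ contains a finite union $G$ of disjoint balls, with a subset $G'$, such that*

$$2^{-d}m\le F|G|\le m,\qquad|G'|=|G|/(32k+1),$$

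*and such that, whenever $f=F$ on $G$,*

$$P\big(x\in B(X_i,tR_i)\text{ for some sample point }X_i\in G\big)\le1/3,\qquad x\in G'.$$

PROOF OF LEMMA 6. Call $n\mu(H)$ the *weight* of a set $H$. Suppose that $B(y,\|x-y\|/t)$ has weight at least $\lambda\ge8k$ for all $y\in H$. If $x\in B(X_i,tR_i)$, the interior of $B(X_i,\|x-X_i\|/t)$ holds fewer than $k$ other sample points. The union bound and Chernoff's inequality therefore give

$$P\big(x\in B(X_i,tR_i)\text{ for some }X_i\in H\big)\le n\mu(H)e^{-\lambda/8}.\tag{14}$$

*The weights.* Let $\tau=\lceil t\rceil$. A block of level 0 consists of a ball of weight $8k$ and a ball of weight $1/4$, so its weight is $w_0=8k+1/4$. As long as $w_i<\log^2\tau$, form a block of level $i+1$ from

$$N_i=\min\big(\lceil\log^2\tau\rceil,\lfloor e^{w_i/16}\rfloor\big)$$

copies of a block of level $i$. Then $w_{i+1}=N_iw_i$ and $2\le N_i\le\tau$. Let $J$ be the first index with $w_J\ge\log^2\tau$. We have $w_J\le\max(9k,2\log^4\tau)\le mn$. For large $k_0$ we also have $w_{i+2}\ge e^{w_i}$ whenever $i+2<J$. As $\log^2\tau\le t$, it follows that $J\le2\ell_k(t)$.

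*The positions.* Put

$$N=\lfloor(mn/w_J)^{1/d}\rfloor,\qquad a_i=\frac{\delta}{2N\tau}\,\tau^{3(i-J)},\quad-1\le i\le J.$$

Each of the balls has volume at most $8k/(nF)\le N^{-d}/F$. For large $C_0$, its diameter is thus at most $a_{-1}$. Inductively, enclose the pieces of a block of level $i+1$ in balls of diameter $a_i$, with centers spaced $2\tau a_i$ apart on a line. Distinct pieces are then at least $\tau a_i$ apart, and the block fits in a ball of diameter $a_{i+1}$.

Cut the given cube into $N^d$ cells of side $2\tau a_J$, and center a block of level $J$ in each. Let $G$ be the union of all the balls, and $G'$ the union of those of weight $1/4$. The assertions about volumes hold.

*The probability.* Fix $x\in G'$. Its own ball contains a sample point with probability at most $1/4$. By (14), the companion ball contributes at most $8ke^{-k}$.

If $y$ shares its block of level $i+1$ with $x$, but not its block of level $i$, then $B(y,\|x-y\|/t)$ contains the latter block. Such points contribute at most

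$$\sum_{0\le i<J}w_{i+1}e^{-w_i/8}\le\sum_{0\le i<J}w_ie^{-w_i/16}.$$

Finally, let the cells of $x$ and $y$ be $u\ge1$ steps apart in the maximum norm. Then $\|x-y\|/t\ge ua_J$. Moving from the cell of $y$ towards that of $x$ along a coordinate in which they differ by $u$, we find $v=\lceil u/(2\tau)\rceil$ blocks of level $J$ inside $B(y,ua_J)$, including the block of $y$. These points contribute at most

$$\sum_{v\ge1}(5\tau v)^dw_Je^{-vw_J/8}.$$

Since $w_i\ge2^i\cdot8k$ and $\tau\le\exp(\sqrt{w_J})$, all contributions after the first add up to at most $1/12$ when $k_0$ is large. The lemma is proved.

*Proof that (ii) implies (iii).* Suppose that (4) fails for some $A$. Along a subsequence there are $t=t_n\in[3,A\rho_n]$ with $V(t)/(k\Phi_k(t))\to\infty$. We use a gliding hump construction.

Let $\delta_j=4^{-j}$ and $Q_j=[2\delta_j,3\delta_j]^d$ for $j\ge0$. For $i<j$, the cubes $Q_i$ and $Q_j$ are at least $\delta_i$ apart. Let $\Lambda$ be a large constant depending only on $A$ and $d$, and let $n_0=1$. At step $j\ge1$, put $\varepsilon_j=4^{-j-1}/n_{j-1}$. Choose $n=n_j>n_{j-1}$ from the subsequence, and apply Lemma 6 in $Q_j$ with

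$$m=\varepsilon_j/\Phi_k(t),\qquad F=F_j=\Lambda\delta_j^{-d}\exp(C_0\Phi_k(t)),$$

to obtain $G_j$ and $G_j'$. The hypotheses of the lemma hold for large $n$, because $\Phi_k(t)\le\log^2t$ and $t\le A(n/k)^{1/d}$. We also take $n$ so large that

$$\varepsilon_jV(t)/(k\Phi_k(t))\ge j,\tag{15}$$

and that $16(k+\log n)/n$ is smaller than $1/2$ and than the mass of every ball already constructed.

Set $f=F_j$ on $G_j$. Put the remaining mass, which exceeds $1/2$, on a ball $G_0\subset Q_0$ at height $\Lambda$. Then $f\in\mathscr F$, since

$$\int f\log_+f\le\log\Lambda+\sum_{j\ge1}\varepsilon_j(\log\Lambda+dj\log4+C_0)<\infty.$$

Let $n=n_j$ and $x\in G_j'$. The sets $G_i$ with $i>j$ contain a sample point with probability at most $n_j\sum_{i>j}\varepsilon_i<1/12$.

Next let $y$ belong to a ball of $G_i$ with $i<j$. Then $B(y,\delta_i/t)$ contains either that ball or a sub-ball of diameter $\delta_i/t$. In the second case its weight is at least

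$$c\Lambda n/t^d\ge c\Lambda A^{-d}(k+\log n),$$

where $c$ depends only on $d$. For large $\Lambda$, the weight is thus at least $16(k+\log n)$ in both cases. By (14), these sets contribute at most $1/n$ to $P(x\notin W_t)$.

With Lemma 6, this shows that $P(x\in W_t)\ge1/2$. Hence $E\mu(W_t\cap G_j')\ge\mu(G_j')/2$, and with probability at least $1/3$,

$$\mu(W_t)\ge\mu(G_j')/4\ge c\,\varepsilon_j/(k\Phi_k(t)).$$

By (13) and (15), $P(I_{n_j}\ge cj-C)\ge1/3$. So (ii) fails, and Theorem 1 is proved.

**3. Proof of Theorem 2.** Under (6), Lemma 3 shows that $Y$ is uniformly integrable. Lemma 1, with $\Omega_n$ the whole space, gives $EI_n\to0$.

For the converse, let $g$ and $g_1$ be the densities proportional to $(1+\|x\|)^{-d-\varepsilon}$ and $(1+\|x\|)^{-d-\varepsilon/2}$. For any sample of distinct points, $f_n/g$ is bounded. Thus $I_n<\infty$ implies $\int f\log_+(f/g)<\infty$. Since $g$ is bounded, $\int f\log_+f<\infty$. Moreover,

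$$\int f\log_+\frac{g_1}g\le\int f\log_+\frac fg+\int f\log_+\frac{g_1}f\le\int f\log_+\frac fg+1<\infty,$$

which gives the second half of (6).

**4. Proof of Theorem 3.** *Sufficiency.* Conditions (2) and (7) imply that $p>2$ and $\log n=O(\log k)$. Put

$$U=\min_{1\le i\le n}\frac{\|X-X_i\|}{R_i},\qquad\Omega_n=\Big\{\|X_1\|\le A,\ R_1\ge h/A,\ \max_{1\le i\le n}\|X_i\|\le n\Big\}.$$

By Lemma 2 and the moment condition, these events satisfy (12). On $\Omega_n$ we have $U\le C(1+\|X\|)/h$. The term of (1) that attains $U$ gives $Y\le C\log n+CU^2$ there, and hence $Y\le C\min(Y,\log k)+CU^2$. By Lemmas 1 and 3, it suffices to show that $E(U^2;\,U>5,\ \Omega_n)\to0$.

Call $X_j$, $0\le j\le n$, *remote* if $\|X_j-X_i\|>5R_i'$ for all $i\ne j$. If $U>5$, then $X$ is remote. The balls $B(X_j,R_j')$ of remote points are disjoint, so $P(U>5)\le1/k$. Split the event that $X$ is remote into $\Gamma_0$, where $R_0'>\|X\|/2$, and the remainder $\Gamma_1$.

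Two remote points cannot both satisfy $R_j'>\|X_j\|/2$, because their distance is at most twice the larger norm. Thus $P(\Gamma_0)\le1/n$. For any other remote point, all $k+1$ points of its ball have norm at least $\|X_j\|/2$. By exchangeability,

$$E\big((1+\|X\|)^p;\Gamma_1\big)\le C/k.\tag{16}$$

Let $t=h^{-1/2}$. If $U>t$, then $X$ is $t$-uncovered. At most $Ct^{-d/2}n/k$ of the $t$-uncovered points have $R_j'>h$ and $\|X_j\|\le\sqrt t$, since they are more than $th$ apart. Combining this with (9) and (16), and using $s\eta(s)\to0$, we get

$$P(\Gamma_1,\ U>t)\le\frac{\eta(\log t)+Ct^{-d/2}+Ct^{-p/2}}k=o\Big(\frac1{k\log(1/h)}\Big).$$

Also $E((1+\|X\|)^p;\Gamma_0)\to0$. Hölder's inequality now yields

$$E(U^2;\,U>5,\ \Omega_n)\le\frac1{hk}+o\big(h^{-2}n^{2/p-1}\big)+o\big(h^{-2}k^{-1}\log^{2/p-1}(1/h)\big).$$

All three terms tend to 0, by (7).

*Necessity.* The class contains $\mathscr F$. By Example 2 we may therefore assume that $k\ge n^c$, so that $\rho_n\sim1/h$. We repeat the construction at the end of Section 2, along a subsequence on which one of the ratios in (7) tends to infinity.

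This time $\delta_j=1$, the cube $Q_j$ ($j\ge1$) lies at distance $z=z_n\to\infty$ from the origin, and $t=z\rho_n$. For large $n_j$, all earlier cubes are at least $z/2$ away from $Q_j$. Hence $\|x-y\|/t\ge1/(2\rho_n)$ for $x\in Q_j$ and $y$ in an earlier cube. The bounds for the earlier and later sets $G_i$ therefore hold as before.

If the first condition in (7) fails, take $z=\log^{1/p}(1/h)$, and use Lemma 6 with $m$ and $F_j$ as in Section 2. Here $\Phi_k(t)\sim\log(1/h)$, so the lemma applies for large $n_j$. The set $G_j$ contributes at most $C\varepsilon_j$ to both $\int f\log_+f$ and $\int\|x\|^pf$. By (13), with probability at least $1/3$,

$$I_{n_j}\ge c\,\varepsilon_j\,h^{-2}k^{-1}\log^{2/p-1}(1/h)-C.$$

If the second condition fails, take $z=\varepsilon_jn^{1/p}$. Let $G_j=G_j'$ be a single ball of mass $1/(4n)\le\varepsilon_j$, on which $f=\Lambda$. It contributes at most $C\varepsilon_j$ to both integrals, and contains a sample point with probability at most $1/4$. With probability at least $1/3$,

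$$I_{n_j}\ge c\,\varepsilon_j^2\,h^{-2}n^{2/p-1}-C.$$

In either case $n_j$ can be chosen to make the right side exceed $j$. Hence $I_n$ does not tend to 0 in probability, and Theorem 3 is proved.
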